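\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Continuum-Armed Bandits:\\ The Regret of Almost Every Besov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuum-armed bandits, one maximizes an unknown function of $d$ variables from exact or noisy evaluations. Minimax regret over a Besov space $\B^\sigma_{p,q}$ is known to have the same exponent as over the H\"older space of order $s=\sigma-d/p$, which suggests that Besov smoothness is irrelevant to optimization. We show that this equivalence is a feature of the worst case. We determine the best regret exponents that any algorithm can achieve on \emph{almost every} function of $\B^\sigma_{p,q}$, in the prior-free sense of prevalence. The results cover simple and cumulative regret, with and without noise, for all $\sigma>d/p$, except for the noisy lower bounds on one boundary line. The exponents depend on $\sigma$ and $p$ separately and undergo several phase transitions. If $\sigma\ge2$ and $s>1$, noisy cumulative regret has exponent $1/2$ in every dimension, and simple regret decays with exponent $1-1/\sigma$, so the full Besov smoothness is used. If $p<\infty$ and either $\sigma<2$ or $s<1$, every algorithm is polynomially slower on a non-negligible set of objectives, and we identify the exact exponents.
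\end{abstract}

\section{Introduction}

In continuum-armed bandits (Agrawal, 1995), a learner searches for the maximum of an unknown function and learns about it only through its values at chosen points. Guarantees are usually obtained by placing the objective in a function space and bounding the worst-case regret over a ball of that space. These bounds are slow. With $s$ orders of smoothness in $d$ dimensions, the minimax cumulative regret of $T$ noisy queries is about $T^{(s+d)/(2s+d)}$.

Singh (2021) asked which smoothness properties govern this difficulty. In particular, he asked whether the gains from spatial adaptivity in regression over Besov spaces (Donoho and Johnstone, 1998) have a counterpart in optimization. For minimax regret the answer is no: $\B^\sigma_{p,q}$ behaves like the H\"older space $\C^s$, $s=\sigma-d/p$, into which it embeds. The hardest objective is one narrow bump on a flat background, and one bump cannot distinguish the two norms. However, that objective changes with $T$ and is a very unusual member of either space. It says little about what Besov smoothness does for a fixed, typical objective.

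This paper answers the question for almost every objective. We use prevalence, the standard translation-invariant extension of ``Lebesgue-almost every'' to infinite dimensions, so the answer is a property of the function space and involves no prior. It is governed by the number
\begin{equation}
D:=\frac ds\times
\begin{cases}
\dfrac{d}{p\sigma}, & \sigma\le1,\\[3mm]
\max\left\{0,\;1-s,\;\dfrac{d(2-\sigma)}{p\sigma}\right\}, & \sigma\ge1.
\end{cases}
\label{eq:D}
\end{equation}
The optimal almost-everywhere exponents are obtained from the minimax exponents by replacing $d/s$ with the strictly smaller $D$. There is one further gain: when $\sigma>2$ and $s>1$, noisy simple regret decays faster still. Table~\ref{tab:examples} gives examples. A Besov space can be strictly easier or strictly harder than the H\"older space with the same minimax exponent.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
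\begin{tabular}{l|c|cc|cc}
 & & \multicolumn{2}{c|}{Cumulative regret $T^{\gamma}$} & \multicolumn{2}{c}{Simple regret $T^{-\gamma}$}\\
Space & $D$ & minimax & almost every & minimax & almost every\\ \hline
H\"older, $s>0$ & $0$ & $\frac{s+d}{2s+d}$ & $\frac12$ & $\frac{s}{2s+d}$ & $\max\{\frac12,1-\frac1s\}$\\
Mat\'ern, $s=\frac12$ & $d$ & $\frac{2d+1}{2d+2}$ & $\frac{d+1}{d+2}$ & $\frac1{2d+2}$ & $\frac1{d+2}$\\
Mat\'ern, $s\ge\frac32$ & $0$ & $\frac{s+d}{2s+d}$ & $\frac12$ & $\frac{s}{2s+d}$ & $1-\frac{2}{2s+d}$
\end{tabular}
\caption{Optimal exponents $\gamma$ with noise. The reproducing kernel Hilbert space of the Mat\'ern kernel of order $s$ is $\B^{s+d/2}_{2,2}$.}
\label{tab:examples}
\end{table}

\paragraph{Organization} Section~\ref{sec:setup} defines the function spaces, prevalence and the regret exponents. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:noiseless} treats exact evaluations and contains the two main constructions. Section~\ref{sec:noisy} treats noisy evaluations, and Section~\ref{sec:conclusion} discusses consequences and limitations.

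\section{Notation, Problem Setup, and Technical Background}
\label{sec:setup}

\paragraph{Notation} The domain is the unit cube with periodic boundary, $\X=\R^d/\Z^d$. We write $|x|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $a_+=\max\{a,0\}$. The symbols $\lesssim$ and $\asymp$ hide constants, which may depend on the objective but not on $T$ or on a scale index. The closed dyadic cubes of side $2^{-j}$ form the family $\D_j$. A cube $Q$ has center $x_Q$ and concentric triple $3Q$. The \emph{gap} of $x$ is $\Delta(x)=\Delta_f(x):=\max f-f(x)$, and $\X_\eps:=\{\Delta\le\eps\}$. Throughout,
\[p,q\in[1,\infty],\qquad s:=\sigma-d/p>0,\qquad \bar\sigma:=\min\{\sigma,2\}.\]
We will use the following form of \eqref{eq:D}:
\begin{equation}
D=\Big(\sup_{0<\alpha\le\bar\sigma}D_\alpha\Big)_+,\qquad
D_\alpha:=\frac{d}{s\alpha}\Big(\alpha-s-(\alpha-1)_+\frac dp\Big).
\label{eq:variational}
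\end{equation}
The two agree because $D_\alpha$ is increasing on $(0,1]$ and monotone on $[1,\infty)$.

\subsection{H\"older and Besov Spaces}

Expand $f=\bar f+\sum_{j\ge0}\sum_\lambda f_{j,\lambda}\phi_{j,\lambda}$ in a periodized basis of sufficiently smooth, compactly supported wavelets. Here $\bar f$ is a constant, $\phi_{j,\lambda}$ has width of order $2^{-j}$, and we normalize so that $\|\phi_{j,\lambda}\|_\infty\asymp1$.

\begin{definition}[Besov and H\"older Spaces]
The space $\B=\B^\sigma_{p,q}$ consists of the functions with
\[\|f\|_\B:=|\bar f|+\big\|\big(2^{js}\|f_{j,\cdot}\|_{\ell_p}\big)_{j\ge0}\big\|_{\ell_q}<\infty.\]
The H\"older(--Zygmund) space is $\C^s:=\B^s_{\infty,\infty}$. A function $f$ is \emph{$\beta$-smooth at $x$} if $|f(y)-P(y)|=O(|y-x|^\beta)$ for a polynomial $P$ of degree less than $\beta$.
\end{definition}

For $Q\in\D_j$, let
\[\osc(f,Q):=\sup\big\{|f(x+y)+f(x-y)-2f(x)|: x\in Q,\ \|y\|_\infty\le2^{-j}\big\}.\]

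\begin{lemma}[Standard Facts]\label{lem:facts}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Fix $\psi\in C_c^\infty(\R^d)$. A sum of $m$ bumps $b_i\psi((\cdot-x_i)/h)$, $h\le1$, with boundedly overlapping supports has $\B^\sigma_{p,1}$ norm $\lesssim h^{-s}m^{1/p}\max_i|b_i|$. A series of such sums, with distinct dyadic widths $h$ and $\max_i|b_i|\lesssim h^\sigma$, lies in $\C^\sigma$.
\item $\B^\sigma_{p,1}\subseteq\B\subseteq\B^{\sigma'}_{p',\infty}$ whenever $p'\ge p$ and $\sigma'-d/p'\le s$.
\item If $\sigma<2$, then $2^{js}\|(\osc(f,Q))_{Q\in\D_j}\|_{\ell_p}\le C\|f\|_\B$, with $C$ independent of $f$ and $j$. If also $q<\infty$, the left side tends to $0$ as $j\to\infty$, uniformly on compact subsets of $\B$.
\item If $f\in\B$ and $\beta<\sigma$, the points at which $f$ is not $\beta$-smooth form a set of Hausdorff dimension less than $d$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are the usual atomic estimates and embeddings (Meyer, 1992; Triebel, 2006). Part (d) is due to Jaffard (1997). For (c), put $c_i=2^{is}\|f_{i,\cdot}\|_{\ell_p}$. Bound the levels $i\ge j$ by their size and the levels $i<j$ by their second derivatives. The left side is then
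$\lesssim\sum_{i\ge j}2^{-(i-j)s}c_i+\sum_{i<j}2^{-(j-i)(2-\sigma)}c_i$, which gives both claims.

\subsection{Prevalence}

\begin{definition}[Christensen, 1972; Hunt et al., 1992]
A Borel set $\mathcal S\subseteq\B$ is \emph{shy} if there is a random element $W$ of $\B$, with tight law, such that $\Pr[g+W\in\mathcal S]=0$ for \emph{every} $g\in\B$. A property holds for \emph{almost every} $f\in\B$ if it holds outside a shy set.
\end{definition}

In finite dimensions, the shy sets are exactly the Lebesgue-null Borel sets. In general, they are closed under translations and countable unions and have empty interior. A lower bound must defeat every choice of $W$, and we will use the following criterion.

\begin{lemma}\label{lem:nonshy}
Let $\mathcal S$ be a Borel set of continuous functions on $\X$. Suppose that, for each compact $\mathcal K\subset\B$, there is a random function $\Gamma$ with values in $\B$ such that every $w\in\mathcal K$ satisfies $\Pr[w+A\Gamma\in\mathcal S]>0$ for some positive integer $A$. Then $\mathcal S\cap\B$ is not shy.
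\end{lemma}

\begin{proof}
Given $W$, choose $\mathcal K$ with $\Pr[W\in\mathcal K]>0$, and take $\Gamma$ independent of $W$. Then $\Pr[W+A\Gamma\in\mathcal S]>0$ for some $A$. By Fubini's theorem, some value $g$ of $A\Gamma$ has $\Pr[g+W\in\mathcal S]>0$.
\end{proof}

\subsection{Problem Setup}

For each horizon $T$, a procedure chooses queries $X_1,\dots,X_T$, each a measurable function of past observations and internal randomness. In the \emph{noiseless case} it observes $f(X_t)$. In the \emph{noisy case} it observes $f(X_t)$ plus IID centered sub-Gaussian noise with a fixed, known variance proxy $\eta^2>0$. The simple and cumulative regrets are
\[R_{S,T}(f):=\E\,\Delta_f(X_T),\qquad R_{C,T}(f):=\E\sum_{t=1}^T\Delta_f(X_t).\]
Both are Borel functions of $f$ in the uniform norm. We study the \emph{almost-everywhere exponents}
\begin{align*}
\gamma_S(\B)&:=\sup\{\gamma\ge0:\text{some procedure has }R_{S,T}(f)=O(T^{-\gamma})\text{ for almost every }f\in\B\},\\
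\gamma_C(\B)&:=\inf\{\gamma\ge0:\text{some procedure has }R_{C,T}(f)=O(T^{\gamma})\text{ for almost every }f\in\B\}.
\end{align*}
Their noisy versions, in which the rate is required for every admissible noise law, are written $\gamma_S(\B,\eta)$ and $\gamma_C(\B,\eta)$.

\section{Related Work}
\label{sec:related}

Minimax exponents are well understood. For H\"older classes, see Kleinberg et al.\ (2008), Bubeck et al.\ (2011), Liu et al.\ (2021) and Paquier et al.\ (2026). For Mat\'ern classes, see Bull (2011) and Scarlett et al.\ (2017). Singh (2021) unified these through Besov spaces. In all of these results, $p$ affects the exponent only through $s$.

Faster rates are known under conditions on the near-optimal sets, such as a small zooming or near-optimality dimension (Kleinberg et al., 2008; Bubeck et al., 2011; Munos, 2011; Grill et al., 2015; Wang et al., 2018). These works assume such conditions. Bartlett et al.\ (2019) express the common view that dimension zero covers most objectives met in practice, and that examples of positive dimension are engineered. Our results give a precise version of this view and show where it fails: positive dimension can be neglected exactly when $D=0$. Our tree search is a variant of their SequOOL algorithm, and we claim no novelty for its design. Under local strong concavity and $\beta$-H\"older smoothness, the simple regret rate $T^{-(1-1/\beta)}$ goes back to Polyak and Tsybakov (1990). We reach it with a two-stage scheme like that of Belitser et al.\ (2012). Cumulative regret of order $\sqrt T$ is known to be unavoidable for locally quadratic objectives (Cope, 2009).

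Another way to describe typical objectives is to fix a Gaussian prior. Fast rates are known for Brownian motion (Grill et al., 2018), and cumulative regret near $\sqrt T$ is known for smooth priors (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026). Closest to our upper bounds, Zheng (2026) bounds the expected number of near-optimal cells under smooth priors, and Ota (2026) bounds the diameter of the near-maximizers of a Gaussian process uniformly over continuous drifts. A bound on the size of $\X_\eps$ is not enough for our purposes. The drift may contain narrow spikes, and we must also determine the resolution at which $\X_\eps$ has to be searched. Moreover, a lower bound for one prior does not show that a set is non-shy.

Fraysse and Jaffard (2006) showed that almost every Besov function with $p<\infty$ is multifractal, with pointwise smoothness ranging from $s$ to $\sigma$. For optimization, the issue is which of these behaviors occurs at the maximum. For estimation, Fraysse (2013) found that classical estimators converge on almost every Besov function at just their minimax rates. Optimization turns out to be different.

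Our upper bound adapts two known ideas. One is the isolation of a winner by random perturbation (Kalai and Vempala, 2005; Beier and V\"ocking, 2006). The other is the economic cap covering of convex bodies (Ewald et al., 1970; B\'ar\'any and Larman, 1988).

In summary, \textbf{the main contributions} are:
\begin{enumerate}
\item We bound the search complexity of almost every Besov function by the exponent $D$. When $\sigma>1$, $p<\infty$ and $s<2$, this is strictly better than what the size of $\X_\eps$ and the H\"older embedding give.
\item We prove matching lower bounds for all algorithms, using random multiscale objectives that stay hard after an arbitrary Besov function is added to them.
\item We show that, when $\sigma\ge2$ and $s>1$, almost every objective has its full smoothness $\sigma$ at the maximizer, and we derive the optimal noisy exponents in this regime.
\end{enumerate}

\section{Noiseless Case}
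\label{sec:noiseless}

\begin{theorem}[Almost-Everywhere Rates, Noiseless Case]\label{thm:noiseless}
For all $p,q\in[1,\infty]$ and $\sigma>d/p$, with the convention $1/0=\infty$,
\[\gamma_S(\B^\sigma_{p,q})=\frac1D,\qquad \gamma_C(\B^\sigma_{p,q})=\Big(1-\frac1D\Big)_+.\]
The simple regret exponent is attained by one procedure that does not depend on $\sigma$, $p$ or $q$.
\end{theorem}

\begin{remark}
We have $D=0$ exactly when $p=\infty$, or when $\sigma\ge2$ and $s\ge1$. In all other cases, $\B$ has a worse exponent $\gamma_S$ than the larger space $\C^s$. This is no contradiction, since $\B$ is shy in $\C^s$. The lower bound says that each procedure is slow on a non-shy set. It does not say that almost every function is hard.
\end{remark}

\begin{remark}
Formula \eqref{eq:variational} has a simple interpretation. Suppose that $\X_\eps$ has radius $r=\eps^{1/\alpha}$ and hides a spike of height $\eps$ and width $h$. Finding the spike takes $(r/h)^d$ queries. If $\alpha>1$, a linear tilt of slope $\eps/r\ll1$ moves $\X_\eps$ off the spike. To survive typical tilts, the objective needs $m=(r/\eps)^d$ spikes. If $\alpha\le1$, one spike suffices. The Besov norm allows $\eps\, m^{1/p}\asymp h^s$, which gives $(r/h)^d\asymp\eps^{-D_\alpha}$. Thus $p$ enters through the cost of having many spikes, a cost that the minimax construction never pays.
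\end{remark}

We first describe typical objectives, then construct hard ones, and then prove the theorem. The first lemma makes the count of spikes rigorous for near-optimal sets of any shape.

\begin{lemma}[Random Tilts]\label{lem:tilt}
Let $u$ be continuous on a compact set $K\subset\R^d$, let $Y\subseteq K$ have $m\ge1$ points, and let $\eps>0$ and $\delta\in(0,1)$. For $\theta$ uniform on $[0,1]^d$, let $K_\eps(\theta)$ be the set of $\eps$-optimal points of $u(x)+\theta\cdot x$ on $K$. Then, for a constant $C$ depending only on $d$,
\[\Pr\Big[K_\eps(\theta)\cap Y\ne\emptyset\ \text{ and }\ \vol\conv K_\eps(\theta)>C\delta^{-d-1}m\eps^d\Big]\le C\delta.\]
\end{lemma}

\begin{proof}
Let $\Delta_\theta$ be the gap function under the tilt $\theta$. For fixed $y$, the map $\theta\mapsto\Delta_\theta(y)$ is convex, so
\[\Theta_y(t):=\{\theta\in[0,1]^d:\Delta_\theta(y)\le t\eps\}\]
is convex. Discard every $y\in Y$ with $\vol\Theta_y(1)\le\delta/m$. This costs probability at most $\delta$. For each remaining $y$, John's theorem gives a point $c_y$ and a centered ellipsoid $E_y$ with
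\[c_y+E_y\subseteq\Theta_y(2)\subseteq c_y+dE_y,\qquad\text{so that }\vol E_y\ge d^{-d}\delta/m.\]
Let $Z$ be a maximal set of remaining points for which the sets $c_z+E_z/2$ are disjoint. Put $t=8d+8$ and $P_z=\Theta_z(t)$.

\emph{The sets $P_z$, $z\in Z$, cover every remaining $\Theta_y(2)$.} By maximality, there are $z\in Z$ and $\theta_0\in(c_y+E_y/2)\cap\Theta_z(2)$. The function $L(\theta)=\Delta_\theta(z)-\Delta_\theta(y)$ is affine. It satisfies $L(\theta_0)\le2\eps$, and $L\ge-2\eps$ on $\theta_0+E_y/2\subseteq\Theta_y(2)$. Its linear part is therefore at most $8\eps$ in absolute value on $E_y$. Since $\Theta_y(2)\subseteq\theta_0+(d+\frac12)E_y$, we get $L\le(8d+6)\eps$ on $\Theta_y(2)$. Hence $\Theta_y(2)\subseteq P_z$.

\emph{Their total volume is bounded.} Shrinking $P_z$ by the factor $1/t$ about a point of $\Theta_z(1)$ maps it into $\Theta_z(2)$. Thus $\vol P_z\le(2dt)^d\vol(E_z/2)$, and $\sum_z\vol P_z\le(2dt)^d$ by disjointness. With $P'_z=(1-\delta)P_z+\delta c_z$, it follows that $\sum_z\vol(P_z\setminus P'_z)\le d(2dt)^d\delta$.

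It remains to consider $\theta\in P'_z$. Then $\theta+\delta E_z\subseteq P_z$. For $x\in K_\eps(\theta)$ and $v\in\delta E_z$,
\[v\cdot(x-z)=\big[\Delta_{\theta+v}(z)-\Delta_{\theta+v}(x)\big]-\big[\Delta_\theta(z)-\Delta_\theta(x)\big]\le(t+1)\eps.\]
So $K_\eps(\theta)-z$ lies in $(t+1)\eps/\delta$ times the polar of $E_z$. This is an ellipsoid of volume
$\lesssim(\eps/\delta)^d/\vol E_z\lesssim\delta^{-d-1}m\eps^d$.
\end{proof}

For $Q\in\D_j$, define
\[\omega(Q):=\max_Q\Delta,\qquad N(Q):=\#\{Q'\in\D_j:\Delta(x_{Q'})\le3\omega(Q)\}.\]
Thus $N(Q)$ counts the cubes that compete with $Q$ at its own level. Call $Q$ a \emph{peak} if $\min_Q\Delta\le\omega(Q)/4$. Every cube containing a maximizer is a peak.

\begin{lemma}[Typical Objectives]\label{lem:typical}
There is a random element $W$ of $\B$, with tight law, such that for every $g\in\B$ the function $f=g+W$ almost surely has the following properties.
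\begin{enumerate}[label=(\alph*)]
\item It has a unique maximizer $x^*$, and $\Delta(x)\gtrsim|x-x^*|^2$.
\item For every $D'>D$, there is a $C$ such that every peak satisfies $N(Q)\le C\omega(Q)^{-D'}$.
\item If $\sigma\ge2$ and $s>1$, then $\Delta(x)\lesssim|x-x^*|^\beta$ for every $\beta\in(1,2)$, and $f$ is $\beta$-smooth at $x^*$ for every $\beta<\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell\in\{0,\frac13,\frac23\}^d$, let $K_\ell=\ell+[-\frac25,\frac25]^d$. Any two points of $\X$ lie in the interior of a common $K_\ell$. Let $\pi_\ell:\X\to\R^d$ be smooth and equal to $x-\ell$ on $K_\ell$. Let $\varphi_Q$ be rescaled copies of a smooth bump with $1_Q\le\varphi_Q\le1_{3Q}$. Define
\[W=\sum_\ell\theta_\ell\cdot\pi_\ell+\sum_{j\ge2}b_j\sum_{Q\in\D_j}\xi_Q\varphi_Q,\qquad b_j=j^{-3}2^{-j\sigma},\]
where the $\theta_\ell$ are uniform on $[0,1]^d$, the $\xi_Q$ are standard exponential, and all are independent. Since $\E\max_{Q\in\D_j}\xi_Q\lesssim j$, Lemma~\ref{lem:facts}(a) shows that the series almost surely converges absolutely in $\B$. Its law lives on a separable closed subspace and is therefore tight. Write $u_\ell=f-\theta_\ell\cdot\pi_\ell$, which is independent of $\theta_\ell$.

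\emph{Step 1: quadratic growth.} Condition on $u_\ell$ and use coordinates on $K_\ell$. The function $\Phi(\theta)=\max_{x\in K_\ell}(u_\ell(x)+\theta\cdot x)$ is convex and Lipschitz. By Alexandrov's theorem it is twice differentiable almost everywhere. So, almost surely, there are $\bar x$ and $C$ such that
\[\Phi(\theta_\ell+v)\le\Phi(\theta_\ell)+v\cdot\bar x+C|v|^2\quad\text{for all }v.\]
Since $f(x)+v\cdot x\le\Phi(\theta_\ell+v)$, optimizing over $v$ gives $\max_{K_\ell}f-f(x)\ge|x-\bar x|^2/(4C)$ on $K_\ell$. This holds for every $\ell$, which proves (a).

\emph{Step 2: the size of $\X_\eps$.} If $Q\in\D_j$ meets $\{\Delta<b_j\}$, then adding $1$ to $\xi_Q$ moves every maximizer into $3Q$. Adding $1$ multiplies the exponential density by $e^{-1}$, so
\[\Pr\big[Q\text{ meets }\{\Delta<b_j\}\big]\le e\Pr[x^*\in3Q].\]
The right side sums over $Q$ to at most $e4^d$. By Markov's inequality and the Borel--Cantelli lemma, at most $j^2$ cubes of $\D_j$ meet $\{\Delta<b_j\}$ for all large $j$. Write $\lessapprox$ for inequalities up to constants and powers of $\log(1/\eps)$. Using this count if $\sigma<2$, and (a) if $\sigma\ge2$, we obtain for small $\eps$:
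\begin{equation}
\X_\eps\text{ is covered by }\lessapprox1\text{ cubes of side }\eps^{1/\bar\sigma}.
\label{eq:cover}
\end{equation}

\emph{Step 3: irregular cubes.} If $\sigma<2$, let $(\sigma',p',s')=(\sigma,p,s)$. If $\sigma\ge2$, take a rational $\sigma'<2$ close to $2$, and set $s'=\min\{s,\sigma'\}$ and $d/p'=\sigma'-s'$. In either case $\B\subseteq\B^{\sigma'}_{p',\infty}$.

For $h=2^{-j}$ and $\eps=2^{-i}$, let $Y_{\ell,j,i}$ be the set of centers of the cubes $Q\in\D_j$ with $3Q\subseteq K_\ell$ and $\osc(u_\ell,Q)\ge\eps/12$. If this set has $m\ge1$ points, Lemma~\ref{lem:facts}(c) gives
\begin{equation}
m^{1/p'}\eps\lesssim h^{s'}.
\label{eq:budget}
\end{equation}
In particular, for each $i$, only $O(i)$ levels $j$ have $m\ge1$. Conditionally on $u_\ell$, apply Lemma~\ref{lem:tilt} to each of these sets with $\delta=i^{-3}$. The failure probabilities are summable. So, almost surely, the event in Lemma~\ref{lem:tilt} occurs for only finitely many $(\ell,j,i)$.

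\emph{Step 4: counting competitors.} By uniform continuity, only finitely many peaks have $\omega(Q)$ above any given positive number. It therefore suffices to treat a peak $Q\in\D_j$ with $\omega(Q)$ small. Choose $\eps=2^{-i}$ with $3\omega(Q)\le\eps<6\omega(Q)$, and choose $\ell$ with $x^*$ interior to $K_\ell$. We have $Q\subseteq\X_\eps$, and by (a) both $\X_\eps$ and $3Q$ lie in $K_\ell$.

Let $x$ and $x+y$ minimize and maximize $\Delta$ on $Q$. Then
\[\osc(u_\ell,Q)=\osc(f,Q)\ge\Delta(x+y)+\Delta(x-y)-2\Delta(x)\ge\omega(Q)/2\ge\eps/12.\]
So $x_Q\in Y_{\ell,j,i}\cap\X_\eps$, and Step 3 gives $\vol\conv\X_\eps\lessapprox m\eps^d$. For the centers $x_{Q'}\in\X_\eps$ with $Q'\in\D_j$, the cubes $(x_{Q'}+Q)/2$ lie in $\conv\X_\eps$ and have disjoint interiors. Hence
\begin{equation}
1\le N(Q)\lessapprox m(\eps/h)^d.
\label{eq:count}
\end{equation}
Put $r=\min\{\eps^{1/\bar\sigma},\eps\, m^{1/d}\}$, and write $r=\eps^{1/\alpha}$ with $\min\{1,\bar\sigma\}\le\alpha\le\bar\sigma$. By \eqref{eq:cover} and \eqref{eq:count}, $N(Q)\lessapprox\max\{1,r/h\}^d$. Since $m\ge\max\{1,r/\eps\}^d$, inequality \eqref{eq:budget} gives
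\[h^{s'}\gtrsim\eps^{1-(1-1/\alpha)_+d/p'}.\]
Thus $(r/h)^d\lesssim\eps^{-D_\alpha}$, where $D_\alpha$ is computed from $(s',p')$. For $\sigma<2$, this proves (b) by \eqref{eq:variational}. For $\sigma\ge2$, the exponent is at most $\frac d{s'}\max\{1-s',1-\sigma'/2\}$, which tends to $D$ as $\sigma'\uparrow2$.

\emph{Step 5: flatness at $x^*$.} Let $\sigma\ge2$ and $s>1$. Eliminating $m$ from \eqref{eq:budget} and \eqref{eq:count} gives
$\eps^{1-d/p'}\lessapprox h^{s'-d/p'}$. As $\sigma'\uparrow2$, we have $d/p'\to(2-s)_+<1$ and $(s'-d/p')/(1-d/p')\to2$. So, for each $\beta<2$, all peaks of side $h$ satisfy $\omega(Q)\lesssim h^\beta$.

Now let $Q\ni x^*$. A cube $Q'$ of the same level that touches $Q$ is either a peak or satisfies $\omega(Q')\le4\min_{Q'}\Delta\le4\omega(Q)$. This gives $\Delta(x)\lesssim|x-x^*|^\beta$.

\emph{Step 6: smoothness at $x^*$.} Suppose that $f,f'$ satisfy $\Delta_f\le C|\cdot-x|^\beta$ and $\Delta_{f'}\le C|\cdot-x'|^\beta$, where $1<\beta<2$. Then
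\begin{equation}
f'-f\text{ varies by at most }5C\rho^\beta\text{ on }B(x,\rho),\quad\text{for every }\rho\ge|x-x'|.
\label{eq:separation}
\end{equation}
Condition on $u_\ell$. Consider the tilts $\theta_\ell$ for which $B(x^*,1/C)\subseteq K_\ell$ and $\Delta\le C|\cdot-x^*|^\beta$. By \eqref{eq:separation}, any two of them satisfy
\begin{equation}
|\theta-\theta'|\lesssim|x^*(\theta)-x^*(\theta')|^{\beta-1}.
\label{eq:holder}
\end{equation}
Fix $\beta_0<\sigma$. By Lemma~\ref{lem:facts}(d), the set where $u_\ell$ is not $\beta_0$-smooth has dimension $d_0<d$. By \eqref{eq:holder}, the tilts under consideration that put $x^*$ in this set have dimension at most $d_0/(\beta-1)$. This is less than $d$ when $\beta$ is close to $2$, so they form a null set. A union over $\ell$, integer $C$ and rational $\beta_0$ completes the proof.
\end{proof}

For the lower bound, we must hide spikes near the maximum of $w+A\Gamma$ without knowing $w$. When $\alpha<1$, a cusp holds the maximum in place. When $\alpha>1$, the gradient of $w$ moves the maximum, so we prepare a tree of spikes indexed by the possible values of that gradient.

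\begin{lemma}[Construction of $\Gamma$]\label{lem:hard}
Let $0<D'<D$ and $\iota>0$. There are numbers $\eps_k\downarrow0$, random functions $\Gamma,\Gamma_k$ with values in $\B^\sigma_{p,1}$, and random closed sets $V_k$, $k\ge1$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|\Gamma-\Gamma_k|\le2\eps_k1_{V_k}$.
\item $\Pr[x\in V_k\mid\Gamma_k]\le\eps_k^{D'}$ for every $x\in\X$.
\item For every $w\in\B$, there are a positive integer $A$ and a $c>0$ such that, for each $k$, with probability at least $c$ we have $\Delta_{w+A\Gamma}\ge\eps_k^{1+\iota}/2$ everywhere outside $V_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: scales.} By \eqref{eq:variational}, we can choose $\alpha\in(0,\bar\sigma)\setminus\{1\}$ and $\kappa>1$ with $D'<d(\kappa-1)/\alpha<D_\alpha$. The second inequality says that
\begin{equation}
\alpha-\kappa s-(\alpha-1)_+d/p>0.
\label{eq:norm}
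\end{equation}
Choose $\beta\in(\alpha,\bar\sigma)$ on the same side of $1$ as $\alpha$, with $\beta\le(1+\iota)\alpha$. For small $\delta,r_0>0$, define recursively
\[\eps_k=r_k^\alpha,\quad h_k=r_k^\kappa,\quad\delta_k=r_k^\delta,\quad t_k=\frac{2\eps_k}{dr_k},\quad a_k=\sum_{i=0}^k\frac{\eps_i}{h_i^2},\quad r_{k+1}=(da_k)^{-1/(2-\alpha)}.\]
For $k\ge1$, this gives $a_{k-1}r_k^2=\eps_k/d$ and $t_k=2a_{k-1}r_k$. Hence $a_k\asymp\eps_k/h_k^2$, and $r_{k+1}\asymp r_k^\lambda$ with $\lambda=(2\kappa-\alpha)/(2-\alpha)>\kappa$.

Write $\ll$ when the ratio of the two sides is at most a constant times a positive power of $r_k$. Such ratios are summable, and they are uniformly as small as we wish once $r_0$ is small. For sufficiently small $\delta$,
\begin{equation}
r_{k+1}\ll h_k\ll\delta_k^2r_k,\qquad \eps_{k+1}\ll\delta_k\eps_k,\qquad h_{k-1}^{\beta-\alpha}\ll\delta_k,\qquad \Big(\frac{h_k}{\delta_k^2r_k}\Big)^d\le\eps_k^{D'}.
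\label{eq:scales}
\end{equation}
We fix such a $\delta$, and then take $r_0$ small.

\emph{Step 2: a tree of slopes.} Each node $v$ of the tree has a slope $\vartheta_v\in\R^d$ and a set $C_v\ni\vartheta_v$. The root has level $0$ and slope $0$.
\begin{itemize}
\item If $\alpha<1$, each node has one child, and $C_v=\{0\}$ throughout.
\item If $\alpha>1$ and $v$ has level $k$, then $C_v$ is the cube of side $(1-\delta_k)t_k$ centered at $\vartheta_v$. The slopes of the children of $v$ are those points of $t_{k+1}\Z^d$ whose surrounding cube of side $t_{k+1}$ lies in $C_v$.
\end{itemize}
Level $k$ has $m_k\lesssim r_k^{-d(\alpha-1)_+}$ nodes. Let $S$ be the set of slopes that belong to some $C_v$ at every level. If $\alpha>1$, level $k$ removes a fraction $O(\delta_k+t_k/t_{k-1})\ll1$ of the remaining volume, so $\vol S>0$.

\emph{Step 3: a tree of spikes.} Let $U_k$, $k\ge1$, be independent and uniform on $B(0,\delta_k^2r_k)$. We assign each node a position $y_v$, starting with $0$ for the root. If $v_0,\dots,v_k=v$ is the path from the root to $v$, put
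\[q_v(y)=\sum_{i=0}^k\eps_i\big(1-|y-y_{v_i}|^2/h_i^2\big).\]
The maximizer of $q_v(y)+\vartheta\cdot y$ is $z_v(\vartheta)=z_v(0)+\vartheta/(2a_k)$. For a node $v$ of level $k$ with parent $u$, set
\[y_v=z_u(\vartheta_v)+U_k,\qquad B_v=B(y_v,h_k).\]
The root has the ball $B(0,h_0)$. The positions of siblings differ by elements of $r_k\Z^d$. For $\vartheta\in C_v$,
\begin{equation}
\|z_u(\vartheta)-y_v\|_\infty\le(1-\delta_k)\frac{r_k}2+\delta_k^2r_k\le\Big(1-\frac{\delta_k}2\Big)\frac{r_k}2.
\label{eq:margin}
\end{equation}
Moreover, $z_v(\vartheta)-y_v=(a_{k-1}/a_k)(z_u(\vartheta)-y_v)$ has length at most $h_k^2/r_k\ll h_k$. The same length bound holds at the root. So every child $v'$ of $v$ satisfies $B(y_{v'},r_{k+1}/3)\subseteq B(y_v,h_k/2)$. By induction, the balls $B(y_v,r_k/3)$ of level $k$ are disjoint.

Let $\chi$ be smooth with $1_{B(0,1/2)}\le\chi\le1_{B(0,1)}$, and let $\psi(y)=(1-|y|^2)\chi(y)$. Define
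\[G(y)=\sum_{k\ge0}\ \sum_{v\text{ of level }k}\eps_k\,\psi\big((y-y_v)/h_k\big).\]
By Lemma~\ref{lem:facts}(a) and \eqref{eq:norm}, $\|G\|_{\B^\sigma_{p,1}}\lesssim\sum_k\eps_kh_k^{-s}m_k^{1/p}<\infty$.

\emph{Step 4: each slope selects its own branch.} Fix $\vartheta\in S$, and let $v_0,v_1,\dots$ be the branch with $\vartheta\in C_{v_k}$. Put $z=\lim_k y_{v_k}$ and $F(y)=G(y)+\vartheta\cdot y$. We claim that
\begin{equation}
F(z)-F(y)\ge\max\{r_k,|y-z|\}^\beta\qquad\text{for all }k\ge1,\ y\in B_{v_0}\setminus B_{v_k}.
\label{eq:exposure}
\end{equation}
Since $r_k$ decreases, it suffices to treat $y\in B_{v_{k-1}}\setminus B_{v_k}$.

Write $q_{v_k}(y)+\vartheta\cdot y=H_k-a_k|y-z_k|^2$, and put $e=z_{k-1}-y_{v_k}$. Evaluating at $y_{v_k}$ and using \eqref{eq:margin},
\[H_k-H_{k-1}\ge\eps_k-a_{k-1}|e|^2\ge\tfrac34\eps_k.\]
The point $z$ lies in every $B(y_{v_k},h_k/2)$, where the corresponding bump is exactly quadratic. Also $a_k|z-z_k|^2\lesssim\eps_{k+1}\to0$. So $F(z)=\lim_iH_i\ge H_k$. Since $\psi(y)\le1-|y|^2$ on the unit ball, we obtain
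\[F(z)-F(y)\ge\eps_k+a_{k-1}\big(|y-z_{k-1}|^2-|e|^2\big)-G_{\ge k}(y),\]
where $G_{\ge k}$ collects the levels $k$ and above. Let $\rho=\max\{r_k,|y-z|\}$, and note that $|z-z_{k-1}|\lesssim r_k$. There are two cases.
\begin{itemize}
\item If $y$ lies in no ball of level $k$, then $G_{\ge k}(y)=0$. The right side is at least $\frac34\eps_k+a_{k-1}|y-z_{k-1}|^2\gtrsim\eps_k(\rho/r_k)^2$.
\item Otherwise $y$ is within $h_k$ of $y_{v_k}+r_kn$ for some $n\in\Z^d\setminus\{0\}$, and $G_{\ge k}(y)\le\eps_k+2\eps_{k+1}$. By \eqref{eq:margin} and $\|n\|_1\le|n|^2$,
\[|y-z_{k-1}|^2-|e|^2\ge r_k^2|n|^2-2r_k\,n\cdot e-O(h_kr_k|n|)\ge\delta_kr_k^2|n|^2/4.\]
By \eqref{eq:scales}, the right side is $\gtrsim\delta_k\eps_k|n|^2\gtrsim\delta_k\eps_k(\rho/r_k)^2$.
\end{itemize}
In both cases $F(z)-F(y)\gtrsim\delta_k\rho^\alpha$, with a constant depending only on $d$. Since $\rho\le2h_{k-1}$ and $h_{k-1}^{\beta-\alpha}\ll\delta_k$, claim \eqref{eq:exposure} follows.

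\emph{Step 5: a random translation and tilt.} Let $\tau$ be uniform on $\X$. Let $\theta$ be uniform on $[-t_0,t_0]^d$ if $\alpha>1$, and let $\theta=0$ otherwise. Take these independent of each other and of the $U_k$. Define, periodically,
\[\Gamma(\tau+y)=G(y)+(\theta\cdot y)\,\chi\big(y/(2h_0)\big).\]
Let $\Gamma_k$ be the same function with the levels $k$ and above removed, and let $V_k$ be the union of the balls $\tau+B_v$ of level $k$. Property (a) holds because the balls are nested. Given $\tau,\theta,U_1,\dots,U_{k-1}$, at most one ball of level $k$ can reach a given point as $U_k$ varies. It does so with probability at most $(h_k/(\delta_k^2r_k))^d$. With \eqref{eq:scales}, this gives (b).

For (c), put $\tilde w=w/A$. Let $E$ be the closed set of points $x$ that admit a vector $\nabla\tilde w(x)$, of length at most $t_0/2$ and required to be $0$ if $\beta<1$, such that
\[|\tilde w(x+y)-\tilde w(x)-\nabla\tilde w(x)\cdot y|\le|y|^\beta/10\qquad\text{for all }y\in\R^d.\]
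By Lemma~\ref{lem:facts}(d), we can choose $A$ so large that $\vol E\ge1/2$ and $\|\tilde w\|_\infty\le\eps_0/8$. For a node $v$ of level $k$, let $\mathcal A_v$ be the event
\[\tau+y_v\in E\qquad\text{and}\qquad\vartheta:=\theta+\nabla\tilde w(\tau+y_v)\in S\cap C_v.\]
On $\mathcal A_v$, for $y$ in the root ball, $(\tilde w+\Gamma)(\tau+y)$ equals a constant plus $F(y)$, up to an error of at most $|y-y_v|^\beta/10$. If also $y\notin B_v$, put $\rho=\max\{r_k,|y-z|\}$. Then $|z-y_v|\le\rho$ and $|y-y_v|\le2\rho$, so \eqref{eq:exposure} gives
\[(\tilde w+\Gamma)(\tau+z)-(\tilde w+\Gamma)(\tau+y)\ge\rho^\beta-\frac{\rho^\beta+(2\rho)^\beta}{10}\ge\frac{r_k^\beta}2\ge\frac{\eps_k^{1+\iota}}2.\]
Outside the root ball, the difference is at least $\eps_0/4$. Indeed, $G$ vanishes there, $G(z)\ge\frac34\eps_0$, and the tilt term is $O(t_0h_0)\ll\eps_0$ everywhere.

So $\mathcal A_v$ implies the conclusion of (c). It also forces every maximizer into $\tau+B_v$, which shows that the events $\mathcal A_v$ of level $k$ are disjoint. Conditionally on the $U_i$, the point $\tau+y_v$ is uniform and independent of $\theta$. Hence
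\[\sum_{v\text{ of level }k}\Pr[\mathcal A_v]=
\begin{cases}\vol E,&\alpha<1,\\ \vol E\,\vol S/(2t_0)^d,&\alpha>1.\end{cases}\]
This is positive and independent of $k$.
\end{proof}

\begin{remark}[From Hidden Sets to Regret]\label{rem:hidden}
Let $f$ and $V_k$ be random. Suppose that, for each large $k$, we have $\Delta_f\ge g_k$ outside $V_k$ with probability at least $c$. Suppose also that a procedure with horizon $T_k$ has $\Pr[X_t\in V_k]\le c/4$ for all $t\le T_k$. By Markov's inequality, $\Pr[X_{T_k}\in V_k\mid f,V_k]$ exceeds $1/2$ with probability at most $c/2$. So $R_{S,T_k}(f)\ge g_k/2$ with probability at least $c/2$. By the reverse Fatou lemma, this holds for infinitely many $k$ with probability at least $c/2$. Averaging over $t$ gives the same conclusion for $R_{C,T_k}(f)/T_k$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
\emph{Lower bounds.} There is nothing to prove if $D=0$. Otherwise, fix a procedure and $w\in\B$, and take $f=w+A\Gamma$ from Lemma~\ref{lem:hard}. Let $T_k=\lfloor c\,\eps_k^{-D'}/4\rfloor$. The runs on $f$ and on $w+A\Gamma_k$ coincide until a query lands in $V_k$. Given $\Gamma_k$, the second run is independent of $V_k$, so this happens with probability at most $T_k\eps_k^{D'}\le c/4$. Remark~\ref{rem:hidden} and Lemma~\ref{lem:nonshy} give
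\[\gamma_S\le(1+\iota)/D',\qquad\gamma_C\ge1-(1+\iota)/D'.\]
Now let $D'\uparrow D$ and $\iota\downarrow0$.

\emph{Simple regret.} Let $J=\lceil\log^2T\rceil$. The procedure \textsc{Search}$(n)$ starts by retaining the single cube of $\D_0$. For $j=1,\dots,J$, it does the following.
\begin{enumerate}
\item Take as candidates the children in $\D_j$ of the cubes retained at level $j-1$.
\item Give each candidate $Q$ the score $f(x_Q)$.
\item Retain the $n$ candidates with the highest scores, or all candidates if there are fewer.
\end{enumerate}
It returns the center with the highest score over all levels. We use $n=\lfloor T/(2^{d+1}J)\rfloor$ and play the returned point in all remaining rounds.

Let $f$ be as in Lemma~\ref{lem:typical}. Fix $D'>D$ and the corresponding $C$, and put $\eps=(C/n)^{1/D'}$. Let $Q_j^*\in\D_j$ be nested cubes containing $x^*$, and let $\omega_j=\omega(Q_j^*)$. If $Q_j^*$ is a candidate and $\omega_j>\eps$, its rank is at most $N(Q_j^*)\le C\omega_j^{-D'}\le n$, so it is retained. Since $f$ is H\"older continuous, $\omega_j\le\eps$ for some $j=O(\log T)$. For large $T$, the search therefore evaluates an $\eps$-optimal point. Hence $R_{S,T}(f)\lesssim(T^{-1}\log^2T)^{1/D'}$ for every $D'>D$.

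\emph{Cumulative regret.} Fix $D'>D$, and let $M$ be the largest value observed so far. Modify step 3 so that the candidate $Q$ of rank $k$ is retained if and only if
\[k\le n\qquad\text{and}\qquad k\,(M-f(x_Q))^{D'}\le\log T.\]
Since $M-f(x_{Q_j^*})\le\omega_j$, the preceding argument still applies once $\log T\ge C$.

Fix a level $j\ge1$ and a number $t\ge2\eps$, and put $e=\max f-M$. We count three kinds of retained cubes.
\begin{itemize}
\item Those with $\Delta(x_Q)\ge\max\{t,2e\}$ have $M-f(x_Q)\ge t/2$. There are at most $(2/t)^{D'}\log T$ of them.
\item Those with $t\le\Delta(x_Q)<2e$ exist only if $e>\eps$. In that case $Q_j^*$ is a candidate and $t/2<e\le\omega_j$. There are at most $N(Q_j^*)\le C(2/t)^{D'}$ of them.
\item Those with $\Delta(x_Q)<t$ and $\omega(Q)>4t$ are peaks. Any one of them counts all the others in $N(Q)$, so there are at most $Ct^{-D'}$.
\end{itemize}
So $O(t^{-D'}\log T)$ retained cubes per level have $\omega(Q)>4t$. The gap of each query is at most the value of $\omega$ on its parent cube. Summing over dyadic $t$ gives
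\[R_{C,T}(f)\lesssim\eps T+\max\{1,\eps^{1-D'}\}\log^4T\le T^{(1-1/D')_++o(1)}.\]
Letting $D'\downarrow D$ completes the proof.
\end{proof}

\section{Noisy Case}
\label{sec:noisy}

The lower bounds in this section use $\mathcal N(0,\eta^2)$ noise and two standard testing inequalities. For objectives $f,f'$, the Kullback--Leibler divergence between the laws of the interaction is
\[\mathrm{KL}(f,f')=\frac1{2\eta^2}\,\E_f\sum_{t=1}^T(f-f')(X_t)^2.\]

\begin{lemma}[Testing Inequalities]\label{lem:testing}
For every procedure and every $t\le T$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $f,f_0,V$ be random, with $\Pr[x\in V\mid f_0]\le\delta$ and $\E[(f-f_0)(x)^2\mid f_0]\le b^2$ for all $x$. If the procedure is run on $f$, then $\Pr[X_t\in V]\le\delta+b\sqrt T/(2\eta)$.
\item For fixed $f,f'$, we have $\E_f\Delta_f(X_t)+\E_{f'}\Delta_{f'}(X_t)\ge\frac12e^{-\mathrm{KL}(f,f')}\min_\X(\Delta_f+\Delta_{f'})$.
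\end{enumerate}
\end{lemma}

\begin{proof}
For (a), run the procedure on $f_0$ instead. Its queries are then conditionally independent of $(f,V)$. So $\Pr[X_t\in V]\le\delta$ and $\E\,\mathrm{KL}(f_0,f)\le Tb^2/(2\eta^2)$, and Pinsker's inequality applies. Part (b) follows from $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6).
\end{proof}

\begin{theorem}[Almost-Everywhere Rates, Noisy Case]\label{thm:noisy}
Let $p,q\in[1,\infty]$ and $\sigma>d/p$. Unless $s=1$ and $\sigma\ge2$,
\[\gamma_C(\B^\sigma_{p,q},\eta)=\frac{D+1}{D+2},\qquad
\gamma_S(\B^\sigma_{p,q},\eta)=
\begin{cases}
1-\dfrac1\sigma,&\text{if }\sigma\ge2\text{ and }s>1,\\[3mm]
\dfrac1{D+2},&\text{otherwise.}
\end{cases}\]
If $s=1$ and $\sigma\ge2$, then $\gamma_C(\B^\sigma_{p,q},\eta)\le\frac12\le\gamma_S(\B^\sigma_{p,q},\eta)$.
\end{theorem}

\begin{remark}
The procedure for cumulative regret uses only $\eta$ and a number $D'>D$. So, for each $\delta>0$, one procedure has regret $O(T^{1/2+\delta})$ on almost every function of every space with $D=0$. In the minimax setting, by contrast, adaptation to unknown smoothness is impossible (Locatelli and Carpentier, 2018).
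\end{remark}

\begin{remark}\label{rem:adaptive}
The resolution of the search must follow the local behavior of the objective for our analysis to work. Take the Mat\'ern space with $s=3/2$. By Lemma~\ref{lem:typical}, $\X_\eps$ typically has radius $\eps^{1/2+o(1)}$. Covering it at the resolution $\eps^{1/s}$ suggested by the H\"older embedding takes $\eps^{-d/6+o(1)}$ cells. \textsc{Search} needs only $\eps^{-o(1)}$ cells.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
\emph{Upper bounds in terms of $D$.} Fix $D'>D$. Let $n=\lceil T^{D'/(2+D')}\rceil$ and $n_l=\lceil6\eta^24^l\log T\rceil$. We run \textsc{Search}$(n)$ afresh in stages $i=0,1,\dots,I$. Stage $i$ uses a threshold $M_i$, with $M_0=-\infty$.

To score a point in stage $i$, draw fresh batches of sizes $n_0,n_1,\dots$. Stop after batch $l$ if $l=i$ or if the batch mean is below $M_i-4\cdot2^{-l}$. The score is the last batch mean. At the end of the stage, set $M_{i+1}$ to the highest score minus $2^{-i}$.

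Stage $i$ uses at most $2^dnJ\sum_{l\le i}n_l$ queries. Let $I$ be the largest index for which these bounds sum to less than $T$, so that
\[2^I\asymp T^{1/(2+D')}(\log T)^{-3/2}.\]
After stage $I$, play the returned point in all remaining rounds.

Let $f$ be as in Lemma~\ref{lem:typical}, and write $f^*=\max f$. With probability $1-O(T^{-2})$, every batch of index $l$ has error at most $2^{-l}$. We work on this event and show by induction that, for $i\ge1$,
\begin{equation}
f^*-6\cdot2^{-i}\le M_i\le f^*.
\label{eq:threshold}
\end{equation}
Suppose that $M_i\le f^*$. Stopping at a batch $l<i$ implies $\Delta(x)>3\cdot2^{-l}$. So every score is within $\max\{2^{-i},\Delta(x)/3\}$ of $f(x)$.

If $Q_j^*$ is a candidate and $\omega_j>2^{-i}$, its score is at least $f^*-2\omega_j$. Any center scoring at least as high has gap at most $3\omega_j$. The rank of $Q_j^*$ is thus at most $N(Q_j^*)\le C2^{ID'}\le n$ for large $T$, and it is retained. The stage therefore reaches a cube $Q_j^*$ with $\omega_j\le2^{-i}$. It follows that the highest score lies in $[f^*-2\cdot2^{-i},f^*+2^{-i}]$ and that the returned point has gap at most $3\cdot2^{-i}$. This proves \eqref{eq:threshold} for $i+1$.

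By \eqref{eq:threshold}, a batch $l\ge1$ is drawn at $x$ only if $\Delta(x)\le6\cdot2^{-i}+5\cdot2^{1-l}\le16\cdot2^{-l}$. Scoring one point in stage $i$ therefore costs regret $O(2^i\log T)$. Hence
\[R_{C,T}(f)\lesssim nJ2^I\log T+T2^{-I}=T^{\frac{D'+1}{D'+2}+o(1)},\qquad R_{S,T}(f)\lesssim2^{-I}=T^{-\frac1{D'+2}+o(1)}.\]

\emph{Upper bound on simple regret for $\sigma>2$, $s>1$.} Here $D=0$. Fix $\beta\in(2,\sigma)$ and put $h=T^{-1/(2\beta)}$. Spend half the budget on the preceding procedure, with $D'<\beta-2$. By Lemma~\ref{lem:typical}(a), for large $T$ it returns a point $x_0$ with $|x_0-x^*|\le h$, with probability $1-O(T^{-2})$.

Divide the remaining queries, except the last, equally among a tensor grid of $\lceil\beta\rceil^d$ points with spacing $h$ around $x_0$. Let $\widehat P$ be the tensor-product polynomial interpolating the sample means. Let $X_T$ maximize $\widehat P$ on $B(x_0,h)$.

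By Lemma~\ref{lem:typical}(c), there is a polynomial $P$ of degree less than $\beta$ with $|f(x)-P(x)|\lesssim|x-x^*|^\beta$. Its gradient vanishes at $x^*$. With Lemma~\ref{lem:typical}(a), this gives $P(x^*)-P(x)\asymp\Delta(x)\asymp|x-x^*|^2$ near $x^*$. Interpolation reproduces $P$, and $h^\beta=T^{-1/2}$. So, with probability $1-O(T^{-2})$, we have $|\nabla(\widehat P-P)|\lesssim h^{-1}\sqrt{T^{-1}\log T}$ on $B(x_0,h)$. Since $\widehat P(X_T)\ge\widehat P(x^*)$,
\[|X_T-x^*|^2\lesssim P(x^*)-P(X_T)\lesssim|X_T-x^*|\,h^{-1}\sqrt{T^{-1}\log T}.\]
Thus $R_{S,T}(f)\lesssim T^{-(1-1/\beta)}\log T$, and we let $\beta\uparrow\sigma$.

The lower bounds split into three cases. Fix a procedure throughout.

\emph{Lower bounds when $D>0$.} Fix $w\in\B$, and take $f=w+A\Gamma$ and $f_0=w+A\Gamma_k$ from Lemma~\ref{lem:hard}. Lemma~\ref{lem:testing}(a) applies with $\delta=\eps_k^{D'}$ and $b^2=4A^2\eps_k^{2+D'}$. For $T_k=\lfloor c'\eps_k^{-2-D'}\rfloor$ with $c'$ small, and for large $k$, it gives $\Pr[X_t\in V_k]\le c/4$. Remark~\ref{rem:hidden} and Lemma~\ref{lem:nonshy} yield
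\[\gamma_S\le\frac{1+\iota}{2+D'},\qquad\gamma_C\ge1-\frac{1+\iota}{2+D'}.\]
Let $D'\uparrow D$ and $\iota\downarrow0$.

\emph{Lower bounds when $p=\infty$, $\sigma<2$.} Fix a compact $\mathcal K\subset\B$ and a large power of two $L$. With $\psi$ as before, $r_k=2^{-j_k}$, and independent $U_k$ uniform on $\X$, let
\[\Gamma=\sum_{k\ge1}G_k,\qquad G_k(x)=\eps_k\sum_{y\in r_k\Z^d}\psi\big(L(x-y-U_k)/r_k\big).\]
Take $\eps_k=2^{-k}r_k^\sigma$ if $q<\infty$. If $q=\infty$, take $\eps_k=Cr_k^\sigma$ with $C$ large in terms of $\mathcal K$. Then $\Gamma\in\B$ by Lemma~\ref{lem:facts}(a).

For $w\in\mathcal K$, put $f=w+\Gamma$ and $f_0=w+\sum_{i<k}G_i$. By Lemma~\ref{lem:facts}(c) and the smoothness of the earlier $G_i$, we can choose deterministic $j_k$ growing so fast that, for all $w\in\mathcal K$,
\[\max_{Q\in\D_{j_k}}\osc(f_0,Q)\le\eps_k/2,\qquad\sum_{i>k}\eps_i\le L^{-d}\eps_k.\]
Some bump of $G_k$ is centered within sup-distance $r_k$ of a maximizer of $f_0$. By the oscillation bound, its center is $\eps_k/2$-optimal for $f_0$. So $\max f\ge\max f_0+\eps_k/2$, and $\Delta_f\ge\eps_k/4$ outside the support $V_k$ of $G_k$.

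Lemma~\ref{lem:testing}(a) applies with $\delta=(2/L)^d$ and $b^2=4\delta\eps_k^2$. For $T_k=\lfloor\eta^2/\eps_k^2\rfloor$ and large $L$, it gives $\Pr[X_t\in V_k]\le1/4$. Remark~\ref{rem:hidden} and Lemma~\ref{lem:nonshy} yield $\gamma_S\le\frac12\le\gamma_C$.

\emph{Lower bounds when $\sigma\ge2$, $s>1$.} Take $W$ and $b_j$ from Lemma~\ref{lem:typical}. With $Z$ uniform on $[0,1]$ and fair bits $\zeta_j,\zeta_j'$, all independent, put
\[\Gamma=W+Z+\sum_{j\ge2}b_j\big(\zeta_j\sin(2\pi2^jx_1)+\zeta_j'\cos(2\pi2^jx_1)\big).\]
The $j$th term has norm $O(j^{-3})$, so $\Gamma\in\B$. Fix $w\in\B$ and $\beta\in(1,2)$. Almost surely, $f=w+\Gamma$ has the properties in Lemma~\ref{lem:typical}.

Suppose that a given rate holds for $f$ with positive probability. Then there are $C$, $\ell$ and an event $\mathcal A$ of positive probability on which the rate holds with constant $C$ for all $T$, and
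\[B(x^*,1/C)\subseteq K_\ell,\qquad C^{-1}|x-x^*|^2\le\Delta(x)\le C|x-x^*|^\beta.\]
For two outcomes $f,f'$ in $\mathcal A$ with maximizers $x,x'$, we have
\begin{equation}
\min_\X(\Delta_f+\Delta_{f'})\ge|x-x'|^2/(2C).
\label{eq:twopoint}
\end{equation}

First let the rate be $R_{C,T}\le CT^\gamma$ with $\gamma>0$. Fix all variables except $(\theta_\ell,Z)$ so that the section of $\mathcal A$ contains a compact set $\mathcal A'$ of positive Lebesgue measure. The map
\[(\theta,Z)\mapsto\big(\theta+v,\ Z-v\cdot\pi_\ell(x^*(\theta))\big)\]
preserves measure and moves points by $O(|v|)$. For small $v$, the image of $\mathcal A'$ lies in a neighborhood of $\mathcal A'$ of measure less than $2\vol\mathcal A'$, so it meets $\mathcal A'$.

This gives $f,f'$ in $\mathcal A$ with $f'-f=v\cdot(\pi_\ell-\pi_\ell(x))$, and hence $(f'-f)^2\lesssim|v|^2\Delta_f$. For $|v|=T^{-\gamma/2}$, we get $\mathrm{KL}(f,f')\lesssim|v|^2R_{C,T}(f)\lesssim1$. By \eqref{eq:holder}, $|x-x'|\gtrsim|v|^{1/(\beta-1)}$. Summing Lemma~\ref{lem:testing}(b) over $t$ and using \eqref{eq:twopoint},
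\[T^\gamma\gtrsim T^{1-\gamma/(\beta-1)}.\]
So $\gamma\ge(\beta-1)/\beta$. Letting $\beta\uparrow2$ gives $\gamma\ge1/2$.

Now let the rate be $R_{S,T}\le CT^{-\gamma}$. The event $\mathcal A$ can be approximated by events involving only finitely many bits. So, for all large $j$, some outcome $f$ in $\mathcal A$ stays in $\mathcal A$ when either $\zeta_j$ or $\zeta_j'$ is flipped. For one of these two flips $f'$, the difference $f'-f$ has derivative at least $b_j2^j$ in magnitude at the maximizer $x$ of $f$. It then varies by $\gtrsim b_j2^j\rho$ on $B(x,\rho)$ for every $\rho\le2^{-j}$. Since $b_j2^j\le2^{-j}$, \eqref{eq:separation} gives $|x-x'|\gtrsim(b_j2^j)^{1/(\beta-1)}$.

For $T=\lfloor b_j^{-2}\rfloor$, we have $\mathrm{KL}(f,f')\lesssim1$. Lemma~\ref{lem:testing}(b) and \eqref{eq:twopoint} give
\[b_j^{2\gamma}\gtrsim(b_j2^j)^{2/(\beta-1)}.\]
So $\gamma\sigma\le(\sigma-1)/(\beta-1)$. Letting $\beta\uparrow2$ gives $\gamma\le1-1/\sigma$.

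Thus, for every $w$, any better exponent fails almost surely on $w+\Gamma$. Lemma~\ref{lem:nonshy} completes the proof.
\end{proof}

In the last case $\Gamma$ has a tight law, so the proof gives more: every procedure fails to beat the stated exponents on \emph{almost every} function of $\B$.

\section{Conclusion}
\label{sec:conclusion}

Minimax regret sees only the H\"older exponent $s$ of a Besov space. The regret of almost every function depends on $\sigma$ as well, and in two different ways. When $\sigma\ge2$ and $s>1$, the maximum avoids the singularities of the objective, and all $d/p$ additional orders of smoothness can be used. When $p<\infty$ and either $\sigma<2$ or $s<1$, singularities capture the maximum on a non-negligible set of objectives, and the cost is measured exactly by $D$. In both regimes, the optimal procedures choose their resolution from the observed values near plausible maxima, as Remark~\ref{rem:adaptive} illustrates.

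The results have three limitations. First, they concern exponents: the constants depend on the objective and may grow exponentially with $d$. Second, we work with periodic boundary conditions, and maxima on the faces of a cube would need a separate analysis. Third, we have not proved noisy lower bounds on the line $s=1$, $\sigma\ge2$. For $\sigma>2$, the simple regret exponent jumps from $1/2$ to $1-1/\sigma$ across this line, and its value on the line may depend on $q$.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agrawal, R. (1995). The continuum-armed bandit problem. \emph{SIAM J. Control Optim.} 33.
\item B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35.
\item Bartlett, P. L., Gabillon, V. and Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. \emph{ALT}.
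\item Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35.
\item Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Ann. Statist.} 40.
\item Bubeck, S., Munos, R., Stoltz, G. and Szepesv\'ari, C. (2011). $\mathcal X$-armed bandits. \emph{JMLR} 12.
\item Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. \emph{JMLR} 12.
\item Christensen, J. P. R. (1972). On sets of Haar measure zero in abelian Polish groups. \emph{Israel J. Math.} 13.
\item Cope, E. (2009). Regret and convergence bounds for a class of continuum-armed bandit problems. \emph{IEEE Trans. Automat. Control} 54.
\item Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26.
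\item Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17.
\item Fraysse, A. (2013). Why minimax is not that pessimistic. \emph{ESAIM Probab. Stat.} 17.
\item Fraysse, A. and Jaffard, S. (2006). How smooth is almost every function in a Sobolev space? \emph{Rev. Mat. Iberoam.} 22.
\item Grill, J.-B., Valko, M. and Munos, R. (2015). Black-box optimization of noisy functions with unknown smoothness. \emph{NeurIPS}.
\item Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. \emph{NeurIPS}.
\item Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27.
\item Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}.
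\item Jaffard, S. (1997). Multifractal formalism for functions, Part I: results valid for all functions. \emph{SIAM J. Math. Anal.} 28.
\item Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71.
\item Kleinberg, R., Slivkins, A. and Upfal, E. (2008). Multi-armed bandits in metric spaces. \emph{STOC}.
\item Liu, Y., Wang, Y. and Singh, A. (2021). Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}.
\item Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. \emph{COLT}.
\item Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\item Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. \emph{NeurIPS}.
\item Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
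\item Paquier, T., Tsybakov, A. B., Portier, F. and Kalan, M. M. (2026). Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.
\item Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} 26.
\item Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}.
\item Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}.
\item Singh, S. (2021). Continuum-armed bandits: a function space perspective. \emph{AISTATS}. arXiv:2010.08007.
\item Triebel, H. (2006). \emph{Theory of Function Spaces III}. Birkh\"auser.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. \emph{NeurIPS}.
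\item Zheng, Y. (2026). Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.
\end{list}
\endgroup

\end{document}
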